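# Randomized rounding for k-splittable flows with lower path flow bounds: a counterexample to the published guarantee and a short proof of a corrected one

Claude

*Autonomous unpublished manuscript*

**Abstract** In 2016, Białoń proposed a randomized rounding method for routing each commodity on at most $\kappa$ paths, with lower bounds on path flows, in a directed network with $m$ links. His main theorem states that a round overloads no link with probability at least $1/4$, provided that some unsplittable routing has congestion below $\alpha=1/(\kappa+\sqrt{\ln(8m)/2})$. We cannot give a simpler proof of that statement, because it is false. We give a counterexample that can be checked by hand. We then prove the statement for the same method with its parameter changed to $\alpha=1/q^*$, where $q^*$ is the least integer $q>\kappa$ such that $\prod_{i=\kappa+1}^{q}(i/\kappa)\ge 2m$. The proof is short and invokes no concentration theorem. For fixed $\kappa$ we have $q^*\sim\ln m/\ln\ln m$. When $m\to\infty$ and $\kappa=m^{o(1)}$, the corrected constant is asymptotically the best possible for this method.

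**Keywords** $k$-Splittable flow · Randomized rounding · Congestion · Counterexample

## 1 Introduction

### 1.1 Problem

Dividing a traffic demand among several paths helps to balance a network, but an operator may wish to keep the paths few and none of them too narrow. Białoń [3] models this by allowing at most $\kappa$ paths per commodity and prescribing a minimum flow on each of them. The objective is the congestion, that is, the largest ratio of load to capacity over the $m$ links.

His method solves a linear program that penalizes large demands on narrow links, and then rounds the solution at random. It depends on a parameter $\alpha$, which he sets to

$$\alpha_B=\frac{\sqrt2}{\sqrt{\ln(8m)}+\sqrt2\,\kappa}=\frac{1}{\kappa+\sqrt{\ln(8m)/2}} .$$

Call $\alpha\in(0,1]$ *safe* for $(m,\kappa)$ if the following holds: on every instance with $m$ links that has an unsplittable routing of congestion below $\alpha$, one round of the method with parameter $\alpha$ returns a feasible solution of congestion at most $1$ with probability at least $1/4$.

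The main result of [3], its Theorem 2, asserts that $\alpha_B$ is safe for all $m>1$ and $\kappa\ge1$. We ask which values really are safe, and how simply this can be proved.

### 1.2 Related work

Flows on a bounded number of paths were introduced by Baier, Köhler and Skutella [2]. Randomized rounding is due to Raghavan and Thompson [10]. Its usual analysis, by a Chernoff bound, gives the approximation factor $O(\log m/\log\log m)$ for unsplittable congestion. Lamothe et al. [7] give a recent account and a refinement.

Martens and Skutella [9] proved a matching lower bound for algorithms that select paths from a decomposition of an ordinary fractional solution. Białoń notes that his factor $O(\sqrt{\log m})$ for $\kappa=1$ is below this bound, and attributes the difference to the penalties. However, hardness results apply whatever linear program is used. Following Andrews and Zhang [1], Chuzhoy, Guruswami, Khanna and Talwar [4] showed that directed congestion minimization on $n$ nodes is hard to approximate within $\Omega(\log n/\log\log n)$, unless NP has randomized algorithms with running time $n^{O(\log\log n)}$. This is conditional evidence against the published theorem. Our refutation is unconditional and uses none of these results.

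The analysis in [3] relies on a large deviation inequality of Kearns and Saul [6]. We instead apply Markov's inequality to a sum of products. This device is due to Schmidt, Siegel and Srinivasan [12]; see also [8, 11]. We derive the case we need in full. Our hard instances repeat a small random experiment until a rare collision becomes likely, as in the classical maximum-load problem for balls in bins [5].

### 1.3 Contribution of this work

We obtain three results.

1. **The published theorem is false.** It fails for $\kappa=1$ and $m=9000$ (Theorem 2). For all sufficiently large $m$, it fails for every $\kappa\le m^{1/8}$ (Corollary 2).
2. **It becomes true with $1/q^*$ in place of $\alpha_B$** (Theorem 1 and Corollary 1). The class of instances, the rounding rule and the success probability are unchanged. The only probabilistic inequalities in the proof are Markov's inequality and the union bound.
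3. **The correction is asymptotically optimal for the method** when $m\to\infty$ and $\kappa=m^{o(1)}$ (Theorem 3 and Corollary 2).

The order $\log m/\log\log m$ is classical. What we add is the refutation and the matching bounds for this particular method. We know of no earlier correction of [3].

Sections 2 and 3 restate the problem and the method. Section 4 proves the corrected guarantee, Sect. 5 constructs the hard instances, and Sect. 6 concludes.

## 2 Problem formulation

Let $G=(V,E)$ be a directed graph with $m=|E|>1$ links of capacities $c_e>0$. Commodity $k\in\{1,\dots,K\}$ has a source $s(k)$, a sink $t(k)\ne s(k)$, a demand $D(k)>0$ and a lower bound $\phi^{lo}(k)\in[0,D(k)]$. An integer $\kappa\ge1$ is given.

**Problem (P).** For each $k$, choose at most $\kappa$ simple paths from $s(k)$ to $t(k)$. Assign them positive flows that sum to $D(k)$ and are each at least $\phi^{lo}(k)$. Minimize

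$$\xi^{\max}=\max_{e\in E}\frac{\text{total flow on }e}{c_e}.$$

The ratio under the maximum is the *saturation* of $e$. We write $\xi_1$ for the optimal value of (P) with $\kappa$ replaced by $1$.

## 3 Solution method

This section describes the method of [3], including its Modification 1, with $\alpha\in(0,1]$ left as a parameter.

### 3.1 The continuous subproblem

Call commodity $k$ *small* for link $e$ if $D(k)<\alpha c_e$, and *large* for $e$ otherwise. Put

$$\sigma_e^k=\begin{cases}1&\text{if $k$ is small for $e$,}\\ 2\kappa m/\alpha&\text{if $k$ is large for $e$.}\end{cases}$$

**Problem (C).** For each $k$, choose a nonnegative flow $(\varphi_e^k)_{e\in E}$ of value $D(k)$ from $s(k)$ to $t(k)$. It must vanish on links entering $s(k)$ and on links with $c_e<\phi^{lo}(k)$. Minimize $\xi$ subject to

$$\sum_k\sigma_e^k\varphi_e^k\le\xi c_e\qquad(e\in E).$$

The method first computes an optimal solution of (C).

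**Remark 1** Formulas (10)–(12) and (15) of [3] contain misprints: a reversed inequality in a summation range and interchanged link endpoints. We read them as the accompanying text explains them.

### 3.2 Reconstructing paths

The flow of each commodity $k$ is decomposed into distinct simple paths and cycles, and the cycles are discarded. The resulting path weights $\psi_p^k>0$ satisfy

$$\sum_p\psi_p^k=D(k),\qquad \sum_{p\ni e}\psi_p^k\le\varphi_e^k\quad(e\in E).\tag{1}$$

None of our results depends on which decomposition is taken.

### 3.3 Randomized rounding

A *round* treats the commodities independently. For commodity $k$ it performs three steps.

1. Draw a path $\kappa$ times independently, taking $p$ with probability $\psi_p^k/D(k)$ each time.
2. Give each distinct drawn path the value $\max(\psi_p^k,\phi^{lo}(k))$. Sort these paths by nonincreasing value, and keep the longest initial segment whose total value $S$ is at most $D(k)$.
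3. Send along each kept path its value multiplied by $D(k)/S$.

The method performs $r$ independent rounds and returns the best result.

**Remark 2** Every round gives a feasible solution of (P). Each value is at most $D(k)$, so between $1$ and $\kappa$ paths are kept. Their flows sum to $D(k)$, and they respect the lower bound because $D(k)/S\ge1$.

## 4 Solution quality

For integers $q>\kappa$, define

$$R(q)=\prod_{i=\kappa+1}^{q}\frac{i}{\kappa}=\frac{q!}{\kappa!\,\kappa^{\,q-\kappa}},\qquad q^*=\min\{q>\kappa:\ R(q)\ge2m\}.$$

We bound the congestion for an arbitrary $\alpha$ first, and choose $\alpha$ afterwards.

**Theorem 1** *Let $0<\alpha\le1$ and $\xi_1<\alpha$. Then a round of the method with parameter $\alpha$ returns a feasible solution of (P), and for every integer $q>\kappa$,*

$$\Pr[\xi^{\max}>\alpha q]\le\frac\alpha2+\frac m{R(q)} .$$

*Proof* If an optimal unsplittable routing sends commodity $k$ through link $e$, then $\phi^{lo}(k)\le D(k)<\alpha c_e\le c_e$. This routing is therefore feasible in (C) and incurs no penalty. So (C) has an optimal solution $\varphi$, of value below $\alpha$, and Remark 2 gives feasibility of the round.

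Fix a link $e$. Put $Z_k=D(k)/(\alpha c_e)$ if some path drawn for $k$ contains $e$, and $Z_k=0$ otherwise. The $Z_k$ are independent, and the saturation of $e$ is at most $\alpha\sum_kZ_k$. By (1), $\Pr[Z_k\ne0]\le\kappa\varphi_e^k/D(k)$. Hence

$$\sum_k\sigma_e^k\,\mathbb E Z_k\le\frac{\kappa}{\alpha c_e}\sum_k\sigma_e^k\varphi_e^k\le\kappa.\tag{2}$$

1. *Large commodities.* For these, $Z_k\neq0$ implies $Z_k\ge1$. By (2), the probability that any of them has $Z_k\ne0$ is at most
$$\sum_{k\text{ large}}\mathbb EZ_k\le\frac{\kappa}{2\kappa m/\alpha}=\frac{\alpha}{2m}.$$

2. *Small commodities.* For these, $0\le Z_k\le1$, and their sum $Z$ has $\mathbb EZ\le\kappa$ by (2). Put $j=q-\kappa$ and
$$T=\sum Z_{k_1}Z_{k_2}\cdots Z_{k_j},$$
where the sum runs over all ordered $j$-tuples of distinct small commodities. Independence gives $\mathbb ET\le(\mathbb EZ)^j\le\kappa^j$.

   Suppose that $Z\ge q$. Deleting any $i$ terms from $Z$ leaves a sum of at least $q-i$. Summing over $k_j$, then over $k_{j-1}$, and so on, we obtain $T\ge(\kappa+1)(\kappa+2)\cdots q$. Markov's inequality now gives
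$$\Pr[Z\ge q]\le\frac{\kappa^j}{(\kappa+1)(\kappa+2)\cdots q}=\frac1{R(q)}.$$

Outside these two events, the saturation of $e$ is below $\alpha q$. A union bound over the $m$ links finishes the proof. $\square$

The corrected form of the main theorem of [3] follows at once.

**Corollary 1** *Let $0<\alpha\le1/2$ and $\xi_1<\alpha$. With probability at least $1-(3/4)^r$, the method with parameter $\alpha$ and $r$ rounds returns a feasible solution with $\xi^{\max}\le\alpha q^*$. In particular, $\alpha=1/q^*$ is safe for all $m>1$ and $\kappa\ge1$.*

*Proof* For $q=q^*$, the bound of Theorem 1 is at most $1/4+1/2$, and the rounds are independent. The choice $\alpha=1/q^*$ is allowed because $q^*\ge2$. $\square$

**Remark 3** The factors of $R(q)$ with $i\ge2\kappa$ are at least $2$, and $(\kappa+i)/\kappa\le1+i$ for $i\ge1$. Therefore

$$q^*\le2\kappa+\lceil\log_2m\rceil,\qquad R(q)\le(q-\kappa+1)!\,.\tag{3}$$

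For fixed $\kappa$ we have $\ln R(q)=q\ln q-O(q)$, so $q^*\sim\ln m/\ln\ln m$.

**Remark 4** Since $\alpha_B<1/2$, Corollary 1 also applies under the exact hypothesis and parameter setting of [3]. It then gives congestion at most $\alpha_Bq^*$ in place of $1$. For fixed $\kappa$, this is $(\sqrt2+o(1))\sqrt{\ln m}/\ln\ln m$.

## 5 Hard instances

The networks in this section are acyclic, and all commodities share one sink. In each of them, (C) has a unique optimal solution with a unique path decomposition. The conclusions thus hold for every linear programming solver and every rule for breaking ties.

### 5.1 A counterexample to the published theorem

**Theorem 2** *The value $\alpha_B$ is not safe for $\kappa=1$ and $m=9000$.*

*Proof* A *block* has nodes $s_1,\dots,s_4,v,t$ and nine links, each of capacity $7$:

$$(s_i,t)\ \text{ and }\ (s_i,v)\quad(i=1,\dots,4),\qquad (v,t).$$

Its $i$th commodity goes from $s_i$ to $t$, with demand $2$ and lower bound $0$. Take $1000$ blocks that share only the sink $t$.

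The direct links give an unsplittable routing of congestion $2/7$. Since $\ln 72000<12.5$, we have $1/\alpha_B<1+2.5=7/2$. Thus $\xi_1\le2/7<\alpha_B$, as the published theorem requires. Every commodity is small for every link, so no penalty applies.

In each block, $8$ units of flow enter $t$ through five links. The value of (C) is therefore at least $8/35$, and equality requires each of these links to carry $8/5$. Only the $i$th commodity of the block can use $(s_i,t)$. Equality thus forces it to send $8/5$ directly and $2/5$ through $v$. This flow does have value $8/35$, so it is the unique optimum.

A round sends each commodity through $v$ independently with probability $1/5$. With probability $1/625$, all four commodities of a given block go through $v$, and $(v,t)$ carries $8>7$. The blocks are independent, so

$$\Pr[\xi^{\max}\le1]\le\left(1-\frac1{625}\right)^{1000}<\exp(-1.6)<0.21<\frac14.\qquad\square$$

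**Remark 5** The error in [3] lies at the end of step 2 of the proof of its Theorem 2. With $h$ denoting the number of commodities that are small for the link, that step uses

$$\exp\left(-\frac{2(1-\alpha\kappa)^2}{h\,\alpha^2}\right)\le\exp\left(-\frac{2(1-\alpha\kappa)^2}{\alpha^2}\right).$$

For $\alpha=\alpha_B$, this inequality is false whenever $h>1$.

### 5.2 Sharpness of the corrected constant

By Theorem 1, $1/q$ is safe when $m\le R(q)/2$. We now show that no value above $1/(q-1)$ is safe once $m$ exceeds $R(q)$ by a factor polynomial in $q$. The construction exploits a bias of the rounding: a drawn path receives almost the whole demand if the other drawn paths have much smaller weights.

**Theorem 3** *Let $q>\kappa$ be an integer and let $m\ge36\,q^7R(q)$. Then no $\alpha$ with $1/(q-1)<\alpha\le1$ is safe for $(m,\kappa)$.*

*Proof* Put

$$c=q-1,\qquad \ell=q^2,\qquad M=q^4,\qquad \delta=\frac{1-1/\ell}{M}.$$

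Since $\alpha c>1$, we can choose $B\ge1$ with $B+1<\alpha cB$.

1. *The block.* Take nodes $v$, $t$, $s_i$ and $u_{ij}$ for $1\le i\le\ell$ and $1\le j\le M$. The links $(s_i,v)$, $(v,t)$ and $(s_i,u_{ij})$ have capacity $c$. The links $(u_{ij},t)$ have capacity $cB$. There are $1+q^2+2q^6\le3q^6$ links in all.

   Each $s_i$ sends a *main* commodity of demand $1$ to $t$. Each $u_{ij}$ sends a *background* commodity of demand $B-\delta$ to $t$, which can use only the link $(u_{ij},t)$. All lower bounds are $0$.

   Routing the $i$th main commodity through $u_{i1}$, for every $i$, gives congestion at most $(B+1)/(cB)<\alpha$. Every commodity is small for every link it can use, because $1<\alpha c$ and $B-\delta<\alpha cB$. Hence no penalty applies.

2. *The solution of (C).* The total demand is $\ell+\ell M(B-\delta)=1+\ell MB$. The links entering $t$ have total capacity $c(1+\ell MB)$. So the value of (C) is at least $1/c$, and equality requires each $(u_{ij},t)$ to carry exactly $B$. This forces the $i$th main commodity to send $\delta$ through each $u_{ij}$ and the remaining $1/\ell$ through $v$. That flow has value $1/c$, so it is the unique optimum.

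3. *The rounding.* The lower bounds vanish, so all drawn paths are kept. Also $\kappa\ell\delta<1/q$. A main commodity that draws its path through $v$ therefore sends along it at least
$$\frac{1/\ell}{1/\ell+\kappa\delta}>\frac q{q+1}.$$
If $q$ main commodities do so, the load of $(v,t)$ exceeds $q^2/(q+1)>c$.

4. *The probability of overload.* Consider the $\ell\kappa$ draws made for the main commodities. Let $\pi$ be the probability that exactly $q$ of them pass through $v$ and that these belong to distinct commodities. By step 3, this event overloads $(v,t)$. We have
$$\pi=\binom\ell q\kappa^q\ell^{-q}\left(1-\frac1\ell\right)^{\ell\kappa-q}.$$
Since $\ell=q^2$ and $q>\kappa$,
$$\binom\ell q\ell^{-q}\ge\frac1{q!}\left(1-\frac{q(q-1)}{2\ell}\right)\ge\frac1{2\,q!},$$
$$\left(1-\frac1\ell\right)^{\ell\kappa-q}\ge\left(1-\frac1\ell\right)^{(\ell-1)\kappa}\ge\exp(-\kappa).$$
Stirling's bound $\kappa!\le3\sqrt\kappa\,\kappa^\kappa\exp(-\kappa)$ now yields
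$$\pi\ge\frac{\kappa^q\exp(-\kappa)}{2\,q!}=\frac{\kappa^\kappa\exp(-\kappa)}{2\,\kappa!\,R(q)}\ge\frac1{6\sqrt\kappa\,R(q)}.$$

5. *Repetition.* Take $N=\lceil2/\pi\rceil\le12\sqrt\kappa\,R(q)+1\le12qR(q)$ blocks that share only $t$. They have at most $36q^7R(q)\le m$ links. Add links from new nodes to $t$ until there are exactly $m$; no commodity can use them. This instance has $\xi_1<\alpha$, its problem (C) has value $1/c$, and step 2 determines the flow in every block. The blocks are rounded independently, so
$$\Pr[\xi^{\max}\le1]\le(1-\pi)^N\le\exp(-2)<\frac14.\qquad\square$$

**Corollary 2**

*(i) For all sufficiently large $m$ and every $\kappa\le m^{1/8}$, the value $\alpha_B$ is not safe.*

*(ii) If $m\to\infty$ and $\kappa=m^{o(1)}$, then every safe $\alpha$ satisfies*

$$1/\alpha\ge\kappa+(1-o(1))(q^*-\kappa).$$

*Proof* (i) Take $q=\lfloor1/\alpha_B\rfloor+2$, so that $q>\kappa$ and $\alpha_B>1/(q-1)$. We have $q-\kappa\le\sqrt{\ln(8m)/2}+2$. By (3), $R(q)=m^{o(1)}$ uniformly in $\kappa$. Also $q^7=O(m^{7/8})$. Thus Theorem 3 applies for large $m$.

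(ii) Put $d=q^*-\kappa-1$. By (3), $(d+2)!\ge2m$, so $d\to\infty$. Fix $\varepsilon\in(0,1)$ and put $q=\kappa+\lfloor(1-\varepsilon)d\rfloor$, which exceeds $\kappa$ for large $m$. The factors defining $R$ are increasing and greater than $1$. Together with the minimality of $q^*$, this gives

$$R(q)\le R(\kappa+d)^{1-\varepsilon}<(2m)^{1-\varepsilon}.$$

By (3) again, $q\le q^*=m^{o(1)}$. Theorem 3 therefore applies for large $m$, and every safe $\alpha$ satisfies

$$1/\alpha\ge q-1\ge\kappa+(1-\varepsilon)d-2.$$

Since $\varepsilon$ is arbitrary and $d\to\infty$, the claim follows. $\square$

## 6 Conclusions and further work

The main theorem of [3] does not hold with its published constant. The penalties do keep large demands off narrow links with high probability, but they cannot prevent collisions between unpenalized demands. With $\alpha=1/q^*$ the theorem holds for all instances and has a short elementary proof. For fixed $\kappa$, the oversizing factor $1/\alpha$ that the method needs in the worst case is $(1+o(1))\ln m/\ln\ln m$. These worst-case results do not bear on the experimental measurements reported in [3].

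We have not determined the best constant when $\kappa$ grows polynomially in $m$ or faster. Smaller blocks in Theorem 3 would extend the range covered by Corollary 2.

## Appendix: List of the main symbols

| Symbol | Meaning |
|---|---|
| $m$, $c_e$ | Number of links; capacity of link $e$ |
| $D(k)$, $\phi^{lo}(k)$ | Demand and minimum path flow of commodity $k$ |
| $\kappa$ | Largest allowed number of paths per commodity |
| $\xi^{\max}$, $\xi_1$ | Congestion of a solution; optimal unsplittable congestion |
| $\alpha$, $\alpha_B$ | Parameter of the method; its value in [3] |
| $\sigma_e^k$, $\varphi_e^k$ | Penalty coefficients and link flows in (C) |
| $\psi_p^k$ | Weight of path $p$ in the decomposition for commodity $k$ |
| $R(q)$, $q^*$ | $\prod_{i=\kappa+1}^q(i/\kappa)$; least $q>\kappa$ with $R(q)\ge2m$ |

## References

1. Andrews, M., & Zhang, L. (2008). Almost-tight hardness of directed congestion minimization. *Journal of the ACM*, 55(6).
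2. Baier, G., Köhler, E., & Skutella, M. (2005). The $k$-splittable flow problem. *Algorithmica*, 42, 231–248.
3. Białoń, P. M. (2017). A randomized rounding approach to a $k$-splittable multicommodity flow problem with lower path flow bounds affording solution quality guarantees. *Telecommunication Systems*, 64, 525–542. Published online 23 June 2016.
4. Chuzhoy, J., Guruswami, V., Khanna, S., & Talwar, K. (2007). Hardness of routing with congestion in directed graphs. In *Proceedings of the 39th ACM Symposium on Theory of Computing*.
5. Gonnet, G. H. (1981). Expected length of the longest probe sequence in hash code searching. *Journal of the ACM*, 28(2), 289–304.
6. Kearns, M., & Saul, L. (1998). Large deviation methods for approximate probabilistic inference. In *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*.
7. Lamothe, F., Rachelson, E., Haït, A., Baudoin, C., & Dupé, J.-B. (2023). Randomized rounding algorithms for large scale unsplittable flow problems. arXiv:2303.15550.
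8. Linial, N., & Luria, Z. (2014). Chernoff's inequality – a very elementary proof. arXiv:1403.7739.
9. Martens, M., & Skutella, M. (2006). Flows on few paths: Algorithms and lower bounds. *Networks*, 48(2), 68–76.
10. Raghavan, P., & Thompson, C. D. (1987). Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4), 365–374.
11. Saks, M., Srinivasan, A., & Valieva, R. (2026). Concentration from product moments via an additional element of randomness. arXiv:2608.04125.
12. Schmidt, J. P., Siegel, A., & Srinivasan, A. (1995). Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 8(2), 223–250.
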